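# A Short Proof for Interactive Search for One of the Top-k

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

A user who cannot state a utility function can still say which of two tuples is better. Wang, Wong and Xie (SIGMOD 2021) showed that, for $n$ tuples with two attributes, their algorithm *2D-PI* finds one of the user's top-$k$ tuples with $O(\log_2\lceil\frac{2n}{k+1}\rceil)$ such questions. The difficulty lies in counting the intervals into which the algorithm cuts the utility space. We obtain this count from one inequality. If the tuples are numbered by slope, the top-$k$ tuples at the start of an interval lie strictly between the best tuples at the starts of the two neighboring intervals. A telescoping sum then gives at most $\frac{2n}{k+1}$ intervals. The proof uses no convex hull, no $\varepsilon$-net and no general position assumption. The same inequality, with a matching example, shows that the worst-case number of questions of *2D-PI* is exactly optimal.

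**CCS CONCEPTS:** Information systems → Data analytics.

**KEYWORDS:** top-k query; user interaction; plane sweeping

## 1 INTRODUCTION

Suppose that Bob is choosing a laptop by speed and battery life. He does not know how he weighs the two attributes, but he can compare any two laptops, and any of his $k$ best would satisfy him. Wang, Wong and Xie [9] formalized this task as *Interactive Search for One of the Top-k (IST)*. Their algorithm *2D-PI* cuts the range of possible weights into intervals, called *partitions*, so that a single tuple is a valid answer throughout each partition. It then finds Bob's partition by binary search.

The main theorem of [9] (Theorem 4.5 there) states that *2D-PI* solves 2-dimensional IST in $O(\log_2\lceil\frac{2n}{k+1}\rceil)$ rounds, which is asymptotically optimal. Nearly all of its proof goes into showing that there are at most $\lceil\frac{2n}{k+1}\rceil$ partitions. This takes three claims about three classes of tuples, and the last claim needs a nested case analysis.

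This paper makes two contributions. Firstly, we prove the theorem for the same algorithm, with at most $\lfloor\frac{2n}{k+1}\rfloor$ partitions and with ties and duplicate tuples allowed. The whole counting argument is Lemma 4.1 followed by a one-line sum. Secondly, we show that for every $n$ and $k$, no deterministic algorithm asks even one question fewer than *2D-PI* in the worst case.

Section 2 reviews earlier proofs and Section 3 fixes the model. Section 4 recalls the algorithm and proves the theorem in full. Section 5 concludes. The appendix proves the lower bound, which is needed only for the second contribution.

## 2 RELATED WORK

Earlier arguments fall into two categories: the *direct analysis* and the *$\varepsilon$-net arguments*.

The direct analysis [9] shows that every two consecutive partitions permanently remove $k+1$ tuples from the top-$k$. It splits the top-$k$ tuples at the start of a partition into three classes, and follows each class using the fact that two tuples change order at most once. We rely on the same fact and also look at two partitions at a time. However, we follow only the best tuple.

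The $\varepsilon$-net arguments apply because a $\frac kn$-net for halfplanes contains a top-$k$ tuple for every utility function. Woeginger [10] showed that halfplanes have $\varepsilon$-nets of size about $2/\varepsilon$, and that this is essentially tight (see also [7]). Thus the order $n/k$ and the constant 2 are classical. The shortest proof that we know, in the form given by Ashok, Azmi and Govindarajan [1], picks vertices greedily around the convex hull. It attaches a heavy halfplane to each choice and uses the fact that no point lies in three of these halfplanes. Smorodinsky and Yuditsky [8] obtain such nets from minimal hitting sets of hull vertices and an inductive coloring. Keszegh and Pálvölgyi [6] extend that method to hypergraphs on ordered vertices.

These arguments produce their own set of tuples, whereas the theorem concerns the partitions produced by *2D-PI*. To reach the theorem from them, one still has to turn the net into intervals and prove that *2D-PI* uses no more intervals than any other solution (Lemma 4.3 of [9]).

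Our Lemma 4.1 can be seen as an ordered relative of the "no point in three halfplanes" count. We have not found it in the literature. It simplifies the earlier proofs in three ways. (1) It applies directly to the run of the algorithm, so no net is built and no optimality lemma is needed. (2) It needs no classification of tuples. (3) The denominator $k+1$ comes for free, since two integers with $k$ integers between them differ by at least $k+1$. Table 1 compares the proofs.

| Proof | Auxiliary objects | Counting step | Transfer to *2D-PI* |
|---|---|---|---|
| Direct [9] | three classes of tuples, and a set of entering tuples | three claims, with cases | not needed |
| Hull walk [1] | convex hull, net, heavy halfplanes | overlap bound, double counting | net to intervals, optimality lemma |
| Coloring [6, 8] | minimal hitting sets, coloring | overlap bound, induction, pigeonhole | net to intervals, optimality lemma |
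| This paper | one best tuple per partition | one inequality, summed | not needed |

**Table 1: Proof comparison**

The paper [9] also proposes two algorithms for higher dimensions, *HD-PI* and *RH*, about which we make no claim. The average-case analysis of *RH* builds on Jamieson and Nowak [5], and a recent preprint [2] announces a refutation of the bound in [5]. Nothing below depends on that analysis.

## 3 PROBLEM DEFINITION

We use the model of [9]. The dataset $D$ consists of $n$ points in the plane, not necessarily distinct, and $1\le k\le n$. The user has an unknown utility vector $(z,1-z)$ with $z\in[0,1]$. The *utility* of a point $p$ is
$$\ell_p(z)=z\,p[1]+(1-z)\,p[2].$$
This is a line in $z$, and we call $p[1]-p[2]$ the *slope* of $p$. A point is a *top-$k$ point* at $z$ if fewer than $k$ points have strictly larger utility at $z$. A *question* displays two points of $D$. The user picks the one with the larger utility, or either one in case of a tie.

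**Example 3.1.** The running example of [9] consists of the points $(0,1)$, $(0.3,0.7)$, $(0.5,0.8)$, $(0.7,0.4)$ and $(1,0)$, listed here by increasing slope. At $z=0$, the top-2 points are the first and the third.

**Problem 1 (2-dimensional IST [9]).** *Given $D$ and $k$, output a top-$k$ point at the user's $z$, using the smallest possible number of questions.*

For the lower bound, define
$$M(n,k)=\Big\lfloor\frac{n}{k+1}\Big\rfloor+\Big\lfloor\frac{n+1}{k+1}\Big\rfloor .$$

**Theorem 3.2.** *For all $1\le k\le n$, some 2-dimensional dataset of $n$ points forces every deterministic algorithm for IST to ask at least $\lceil\log_2 M(n,k)\rceil$ questions in the worst case.*

*Proof Sketch.* We arrange the points in groups of $k+1$, so that each group must supply two of the algorithm's possible outputs. The complete proof is in Appendix A. □

## 4 2D ALGORITHM

In this section, we recall *2D-PI* [9] and analyze it. No earlier result is assumed.

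### 4.1 Preliminary

The algorithm sweeps $z$ from 0 to 1 and keeps the points in a queue, sorted by utility with the best point first. At each step, it considers the neighboring pairs whose rear point has the strictly larger slope. It moves to the leftmost place where the two lines of such a pair meet, and swaps that pair. We say that the rear point *overtakes* the front one. The sweep ends when no such pair meets at any $z\le1$. Ties in the initial order, and ties between swaps, may be broken arbitrarily.

Let $Q_0,\dots,Q_N$ be the successive queues, and let the $t$-th swap occur at $z_t$. Put $z_0=0$ and $z_{N+1}=1$. Then $Q_t$ is sorted by utility for every $z\in[z_t,z_{t+1}]$. (The study of point sets through such sequences of permutations was developed by Goodman and Pollack [4]; see also [3].)

For the analysis, **we name the points $1,\dots,n$ in order of nondecreasing slope.** The count will use only the following property of the sweep.

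> **(A)** A point overtakes only points with smaller names. In particular, no overtaking is ever undone.

### 4.2 Utility Space Partitioning

The first partition starts at step $s_1=0$. When the $x$-th partition starts, at step $s_x$, the set $K_x$ of the first $k$ points of $Q_{s_x}$ is labeled. A point loses this label when it leaves the first $k$ positions. The step at which the last label is lost is $s_{x+1}$, and the point that loses it is $q_x$.

If instead some label survives to the end of the sweep, this partition is the last one. We then put $m=x$ and $s_{m+1}=N+1$, and $q_m$ is any point that kept its label.

The partitions are the intervals $\Theta_x=[z_{s_x},z_{s_{x+1}}]$ for $1\le x\le m$, and they cover $[0,1]$. The point $q_x$ is among the first $k$ points of $Q_t$ for $s_x\le t<s_{x+1}$, so it is a top-$k$ point throughout $\Theta_x$. The rule for ending a partition says the following.

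> **(B)** For $x<m$, no point stays in the first $k$ positions in all of $Q_{s_x},\dots,Q_{s_{x+1}}$.

Let $a_x$ be the first point of $Q_{s_x}$ for $1\le x\le m$. Put $a_0=0$ and $a_{m+1}=n+1$.

**Lemma 4.1.** *For $1\le x\le m$, every $p\in K_x$ satisfies $a_{x-1}<p<a_{x+1}$.*

*Proof.* The inequalities involving $a_0$ or $a_{m+1}$ are trivial. For the others, fix $x<m$ and follow the queue from step $s_x$ to step $s_{x+1}$.

The point $a_x$ starts in front of all others, so by (A) it never moves forward. If it ended in the first $k$ positions, it would have stayed there throughout, contrary to (B). Hence every $p\in K_{x+1}$ overtakes $a_x$, and (A) gives $a_x<p$.

Symmetrically, $a_{x+1}$ ends in front of all others, so by (A) it never moves backward. By (B), it starts outside the first $k$ positions. Hence it overtakes every $p\in K_x$, and (A) gives $p<a_{x+1}$. □

**Example 4.2.** Take $k=2$ in Example 3.1. There are two partitions, starting with the queues $\langle1,3,2,4,5\rangle$ and $\langle5,4,3,2,1\rangle$. Thus $(a_0,a_1,a_2,a_3)=(0,1,5,6)$. The set $K_1=\{1,3\}$ lies strictly between 0 and 5, and $K_2=\{4,5\}$ lies strictly between 1 and 6.

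### 4.3 User Interaction

The algorithm keeps a list of consecutive partitions whose union contains the user's $z$. Initially the list holds all $m$ partitions. In each round, it splits the list as evenly as possible, say at the boundary $r=z_{s_{x+1}}$ between $\Theta_x$ and $\Theta_{x+1}$. It displays $q_x$ together with the point that overtook $q_x$ at step $s_{x+1}$.

These two points tie at $r$, and $q_x$ has the smaller slope. So the answer $q_x$ implies $z\le r$, and the other answer implies $z\ge r$. The algorithm keeps the corresponding half of the list. When a single partition $\Theta_x$ remains, it returns $q_x$.

**Theorem 4.3.** *2D-PI creates $m\le\frac{2n}{k+1}$ partitions and solves 2-dimensional IST with at most $\lceil\log_2 m\rceil$ questions. In particular, it needs $O(\log_2\lceil\frac{2n}{k+1}\rceil)$ rounds.*

*Proof.* By Lemma 4.1, at least $k$ integers lie strictly between $a_{x-1}$ and $a_{x+1}$. Thus
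$$a_{x+1}-a_{x-1}\ge k+1\qquad(1\le x\le m).\tag{1}$$
Summing over $x$ gives
$$m(k+1)\le a_{m+1}+a_m-a_1-a_0\le(n+1)+n-1-0=2n .$$
Each question reduces a list of $c$ partitions to at most $\lceil c/2\rceil$, so one partition $\Theta_x$ remains after at most $\lceil\log_2m\rceil$ questions. It contains the user's $z$, so $q_x$ is one of the user's top-$k$ points. □

This completes the proof of the main theorem. Inequality (1) also sharpens the asymptotic optimality stated in Corollary 4.6 of [9].

**Corollary 4.4.** *For all $1\le k\le n$, the worst-case number of questions of 2D-PI is exactly $\lceil\log_2M(n,k)\rceil$, and no deterministic algorithm has a smaller worst case.*

*Proof.* Summing (1) over odd $x$ gives $\lceil m/2\rceil(k+1)\le n+1$. Summing it over even $x$ gives $\lfloor m/2\rfloor(k+1)\le n+1-a_1\le n$. Hence $m\le M(n,k)$, and the claim follows from Theorems 4.3 and 3.2. □

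## 5 CONCLUSION

We gave a short, self-contained proof of the guarantee of Wang, Wong and Xie for *2D-PI*. Once the points are numbered by slope, the number of the best point grows by at least $k+1$ over every two partitions. This fact bounds the number of partitions and, with a matching example, determines the exact worst-case number of questions. The argument depends on the linear order of slopes, and finding a counterpart for more attributes is left for future work.

## Appendix A PROOFS

The construction below adapts the classical lower-bound idea for halfplane $\varepsilon$-nets [7, 10], in which points are placed on concave arcs (see also [8, Section 2]).

*Proof of Theorem 3.2.* Write $n=g(k+1)+r$ with $0\le r\le k$. Then $M(n,k)=2g+1$ if $r=k$, and $M(n,k)=2g$ otherwise.

It suffices to construct $n$ lines, since a line $\ell$ is the utility of the point $(\ell(1),\ell(0))$. One increasing affine map, applied to all utilities, then puts every coordinate in $(0,1]$ without changing any comparison.

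For a real number $c$, let $\tau_c$ be the line $\tau_c(z)=2cz-c^2=z^2-(z-c)^2$. At $z=c$, it is strictly above every $\tau_{c'}$ with $c'\ne c$. Choose distinct $c_1,\dots,c_{g+1}\in(0,1)$. Around each $c_j$, choose a closed interval $I_j\subset(0,1)$ of positive length on which $\tau_{c_j}$ is strictly above all other $\tau_{c_i}$.

Choose $W_j\subset I_j$ with $|W_j|=k+1$ for $j\le g$ and $|W_{g+1}|=r$. The dataset is the union of the groups
$$G_j=\{\tau_{c_j}-\delta\,\tau_w : w\in W_j\},\qquad 1\le j\le g+1 .$$
Here $\delta>0$ is so small that, on each $I_j$, every line of $G_j$ is strictly above every line of the other groups.

Let $S$ be the set of possible outputs of a correct algorithm. Then $S$ contains a top-$k$ point at every $z$.

Fix $j\le g$ and $w\in W_j$. At $z=w$, the line indexed by $w$ is strictly the lowest in $G_j$, so the top-$k$ points are exactly the other $k$ members of $G_j$. Thus $S$ still meets $G_j$ after any one member of $G_j$ is removed, which means $|S\cap G_j|\ge2$. If $r=k$, the top-$k$ points on $I_{g+1}$ are exactly the members of $G_{g+1}$, so $S$ also meets $G_{g+1}$. Hence $|S|\ge M(n,k)$.

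A deterministic algorithm that asks at most $h$ questions has at most $2^h$ possible outputs. Therefore $h\ge\lceil\log_2M(n,k)\rceil$. □
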